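# A Polynomial-Time Approximation Scheme for Minimum-Load $k$-Facility Location on Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *minimum-load $k$-facility location* (MLkFL) problem, we open at most $k$ facilities and assign each unit-demand client to one of them. The load of a facility is the sum of its distances to its clients, and the largest load is to be minimized. Ahmadian, Behsaz, Friggstad, Jorati, Salavatipour and Swamy gave a polynomial-time approximation scheme (PTAS) for line metrics and a quasi-PTAS for tree metrics, and asked whether trees admit a PTAS.

We answer this question with a *deterministic PTAS for MLkFL on all tree metrics*. It never opens more than $k$ facilities, and it also handles a budget on facility-opening costs. We further show that, unless FPT = W[1], trees admit no efficient PTAS, that is, no scheme whose running-time exponent is independent of the accuracy.

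The PTAS rests on a structure theorem. By raising each load by a factor of $1+O(\epsilon)$, we can reassign clients so that the tree has a recursive decomposition whose pieces need to distinguish only $O_\epsilon(\sqrt{\log n})$ classes of connections. A dynamic program can afford an approximate counter for each class.

## 1 Introduction

Facility-location problems ask where to place service centers and how to divide a set of clients among them. When each center pays for its own deliveries, a natural aim is to keep the largest bill small. In the *minimum-load $k$-facility location* (MLkFL) problem, we are given facilities $\mathcal F$ and clients $\mathcal C$ in a metric $d$. We open at most $k$ facilities and assign every client to an open facility. The objective is the maximum, over open facilities $i$, of the total distance from $i$ to its clients.

The main theorem of Ahmadian et al. [1] is a PTAS for line metrics, on which they also prove strong NP-hardness. Their scheme uncrosses short connections into a laminar family of intervals, and so relies on the linear order. For tree metrics they obtain a quasi-polynomial scheme and leave a PTAS as an open question. To our knowledge, that scheme has remained the best result for trees.

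**Our results.** We extend the PTAS from lines to arbitrary trees (Theorem 3.1). Our algorithm is deterministic and places no restriction on degrees, depth or edge lengths. It opens at most $k$ facilities; more generally, it respects any budget on nonnegative opening costs exactly. We also show that an efficient PTAS would imply FPT = W[1], even if the tree is a caterpillar and all facilities may be opened (Theorem 4.1).

As in the main theorem of [1], clients have unit demands. Clients may be colocated, so integer demands that are written in unary and may be split integrally are covered. We make no claim about demands written in binary.

**Our techniques.** Call the path between a client and its facility an *arm*. From [1] we take three ideas: the distinction between large and small arms, the use of Shmoys–Tardos rounding [14] on small arms, and the description of a subproblem by deficiency and surplus vectors. The difficulty on trees is that arms of $\Theta(\log n)$ different scales can leave a subtree. Storing a counter for each scale, even with $\log\log n$ bits, gives a superpolynomial table.

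We build a hierarchy of clusters in which only sufficiently long arms may cross a cluster boundary. The clients of offending arms are spread fractionally over other open facilities. Since the objective is min-max, this must be cheap for *every* facility. Three arguments achieve this.

1. Each cluster has constantly many special boundary edges, which we call *portals*, borrowing the term from Arora [4]. A portal is the edge of a long segment that is used by the fewest short arms. These arms can be absorbed by facilities at geometrically increasing distances along the segment.
2. All other branches leaving the cluster are cut at staggered radii. A moving-knife argument, in the manner of Dubins and Spanier [7], ensures that the branches cut at any one radius carry a small share of the load at that radius. Arms that still cross these cuts can be routed through the top of the cluster at little loss.
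3. We choose the radii using a heavy-path decomposition [15] and a binary counter, so that each edge of an arm pays for at most one group of cuts in the whole hierarchy.

The dynamic program then uses geometrically rounded counters on a balanced decomposition, as in the work of Lampis [13].

**Related work.** Even et al. [8] and Arkin et al. [3] studied the case $\mathcal F=\mathcal C$ as min-max star cover and gave bicriteria approximations. For general $\mathcal F$ and $\mathcal C$, Gamlath and Grinberg [9] obtain an $O(1/\epsilon^2)$-approximation with $(1+\epsilon)k$ facilities. Bandyapadhyay et al. [5] give a $(3+\epsilon)$-approximation for general metrics and a $(1+\epsilon)$-approximation for the Euclidean problem, in time exponential in $k$. Herold et al. [11] consider norm objectives that generalize MLkFL, and Alemán Espinosa et al. [2] approximate a packing version. Becker and Paul [6] give approximation schemes for min-max vehicle routing on trees. There, the clients of one vehicle share the cost of an edge, whereas in MLkFL each client adds its whole path to the load.

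## 2 Problem definition

We are given a tree with nonnegative rational edge lengths and path metric $d$, sets $\mathcal F$ and $\mathcal C$ of facilities and clients located at its nodes, and an integer $k\ge1$. Let $n$ be the total number of nodes, facilities and clients. A *solution* opens some facilities and assigns each client $j$ to an open facility $f(j)$. The *load* of $i$ is $\sum_{j:f(j)=i}d(i,j)$. We write $L^{opt}$ for the least maximum load of a solution that opens at most $k$ facilities.

In the *budgeted version*, facilities have nonnegative rational opening costs, and the total opening cost must not exceed a given budget. Unit costs give MLkFL. We assume that some solution meets the budget. Logarithms are to base 2.

## 3 A PTAS for tree metrics

This section proves our main result.

**Theorem 3.1** *For every $\varepsilon\in(0,1)$, there is a deterministic $(1+\varepsilon)$-approximation algorithm for MLkFL with unit demands on tree metrics, and for its budgeted version. Its running time is $(n/\varepsilon)^{O(1/\varepsilon^7)}$ times a polynomial in the input length.*

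Fix $\epsilon\le1/100$ such that $1/\epsilon$ is an integer. We work with a guess $B$ for the optimum.

**Theorem 3.2** *There is an algorithm that, given $B>0$, either fails or returns a solution of maximum load at most $(1+40\epsilon)B$. If OPT is any solution of maximum load at most $B$, then the algorithm does not fail, and its opening cost is at most that of OPT. Its running time is $(n/\epsilon)^{O(1/\epsilon^7)}$ times a polynomial in the input length.*

**Proof of Theorem 3.1 :** We can test whether $L^{opt}=0$ by opening a cheapest facility at each client location. Otherwise, $L^{opt}$ lies between the smallest positive distance and $n$ times the largest distance. Try a geometric sequence of values $B$ with ratio $1+\epsilon$ covering this range, and keep the best output that meets the budget. Its maximum load is at most $(1+\epsilon)(1+40\epsilon)L^{opt}$. Take $1/\epsilon=\lceil100/\varepsilon\rceil$. ■

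To prove Theorem 3.2, we first simplify the instance. OPT uses no edge longer than $B$. We delete these edges and treat the components separately, since opening costs add over components. Move every facility and client to its own new leaf, attached by an edge of length zero. Put $u=\epsilon B/n^2$, and replace each edge length $\ell$ by the positive integer $(\lfloor \ell/u\rfloor+1)/\epsilon$. Let $B'=(1+\epsilon)n^2/\epsilon^2$.

**Lemma 3.3** *A load of at most $B$ under the old lengths is at most $B'$ under the new lengths. A load of at most $\beta B'$ under the new lengths is at most $\beta(1+\epsilon)B$ under the old ones.*

**Proof :** The new distance $d'$ satisfies $d\le\epsilon u\,d'\le d+nu$. A facility has at most $n$ clients, and $\epsilon uB'=B+n^2u=(1+\epsilon)B$. ■

Rename $d'$ and $B'$ as $d$ and $B$, and subdivide all edges into unit edges. Let $V$ be the resulting node set, and let $N$ be the least power of two with $N\ge2n^3/\epsilon^2$. Then $|V|$, $B$ and $n$ are at most $N$. Every node holds at most one facility or client, and every facility–client distance is at least $1/\epsilon$.

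Root the tree arbitrarily. Every node counts as its own ancestor. Let $T_v$ be the set of descendants of $v$, and for an edge $e$ with lower endpoint $v$ let $T_e=T_v$. An edge is *at distance $p$ from $c$* if it is the $p$-th edge of a downward path from $c$. An edge *of* a node set has both endpoints in that set.

We use the parameters
$$\Lambda=1+\log N,\qquad w=1/\epsilon^2,\qquad \Gamma=12\Lambda/\epsilon,\qquad H=\big\lceil\sqrt{\Lambda/\epsilon}\,\big\rceil,$$
$$G=1+\lfloor\log\Lambda\rfloor,\qquad R=2^{H+1}\,\Gamma^{G(w+1)+1},\qquad \sigma_t=R^t.$$
Let $t^*$ be the largest $t\ge1$ with $\sigma_{t+1}\le\epsilon B$, or $0$ if there is none. Then
$$\epsilon B<\sigma_{t^*+2}\qquad\text{and}\qquad t^*\le\Lambda/H\le\epsilon H. \tag{1}$$

### 3.1 Structure of Near-Optimal Solutions

An *arm* is a triple $a=(i,j,\lambda_a)$ consisting of a facility $i$, a client $j$ and a *nominal length* $\lambda_a\ge d(i,j)$. We also regard $a$ as the edge set of the $i$–$j$ path. The highest node of this path is the *apex* of $a$. The arm is *large* if $\lambda_a>\epsilon B$, and *small* otherwise.

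A *fractional solution* is a finite multiset of arms with weights $x_a>0$ that sum to 1 at each client. The *nominal load* of a facility is $\sum_a x_a\lambda_a$, summed over its arms. The arms of OPT have weight 1, and their nominal lengths are their true lengths.

A *hierarchy* is a sequence $\mathcal P_0,\dots,\mathcal P_{t^*+1}$ of partitions of $V$ into connected sets, called *clusters*. Each partition refines the next, $\mathcal P_0$ consists of singletons, and $\mathcal P_{t^*+1}=\{V\}$. Clusters of different levels are treated as different objects.

A *$t$-boundary edge* joins two different clusters of $\mathcal P_t$. The *top* of a cluster is its highest node, and its *exits* are the edges that leave it downwards. Every exit is designated either a *portal* or a *cut* of that cluster. All exits of level-0 clusters are cuts.

**Theorem 3.4** *In time $N^{O(w)}$, without knowing OPT, one can compute a family $\mathcal Z$ of connected node sets for which the following holds. There are a hierarchy and a fractional solution, using only facilities open in OPT, such that:*

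- *(a) Every cluster belongs to $\mathcal Z$ and has at most $w$ portals. A cluster of level $t\le t^*$ has diameter at most $\epsilon\sigma_{t+1}$.*
- *(b) Every nominal load is at most $(1+16\epsilon)B$. Every arm has $\lambda_a\le B$ and $x_a\ge N^{-3}$. Large arms have weight 1.*
- *(c) If $a$ contains a $t$-boundary edge, then $\lambda_a\ge\sigma_t$.*
- *(d) If $a$ contains a cut of a cluster with top $c$, then the apex of $a$ has depth at most $\mathrm{depth}(c)+\epsilon\lambda_a$.*

We first construct the hierarchy, and then reassign the clients whose arms could violate (c) or (d).

#### 3.1.1 Two Tools

At every non-leaf node, call the edge to one child with a largest subtree *heavy*, and call the edges to the other children *light*. The edges are partitioned into *heavy paths*: maximal downward paths in which every edge except possibly the first is heavy. Let $\mathrm{pos}(e)\ge1$ be the position of $e$ in its heavy path, counted from the top. The *spine* of a node $c$ is the maximal downward path of heavy edges that starts at $c$.

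A downward path has at most $\log N$ light edges, and positions restart at 1 on each of them. This gives two facts.

- **(H1)** For any $r>0$, a downward path has at most $r$ edges with $\mathrm{pos}\le r/\Lambda$.
- **(H2)** If an edge below $c$ is not on the spine of $c$, then its position is at most its distance from $c$.

Call $e$ *$r$-deep* if $\mathrm{pos}(e)>r/\Lambda$. For integers $r<b\le2r$, let $S(c,r,b)$ be the set of edges that are the $b$-th $r$-deep edge on a downward path from $c$. These sets are disjoint for different $b$, and no downward path contains two edges of one set. By (H1), their edges have distance in $(r,3r]$ from $c$, and every downward path of $3r$ edges from $c$ meets each set.

The second tool is a discrete form of the moving-knife procedure.

**Lemma 3.5** *Consider a sequence of items with $w$ nonnegative weight functions $\omega_1,\dots,\omega_w$, whose totals are $\Omega_1,\dots,\Omega_w$. We can set aside at most $w-1$ items and partition the others into blocks $J_1,\dots,J_w$, possibly empty, such that each block is consecutive in the original sequence and $\omega_m(J_m)\le\Omega_m/w$.*

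**Proof :** We maintain a suffix of the sequence and a set of $p$ unserved indices, such that the suffix has $\omega_m$-weight at most $p\,\Omega_m/w$ for every unserved $m$. Initially $p=w$.

For each unserved $m$, find the longest prefix of the suffix with $\omega_m$-weight at most $\Omega_m/w$. Serve an index $m$ whose prefix is longest, and let $J_m$ be that prefix. If it is the whole suffix, which must happen when $p=1$, stop. Otherwise set aside the next item. Together with this item, $J_m$ has $\omega_{m'}$-weight more than $\Omega_{m'}/w$ for every unserved $m'$. Hence the invariant holds with $p-1$. ■

#### 3.1.2 Building the Clusters

We construct $\mathcal P_t$ for $t=t^*,\dots,1$, maintaining that
$$\text{every $t$-boundary edge has position greater than }\sigma_t. \tag{2}$$
This is vacuous for level $t^*+1$.

Fix $t$, and write $\sigma=\sigma_t$ and $s=2^{H+1}\sigma$. An arm of OPT is *short* (at this level) if its length is less than $\sigma$. Let $\mu(e)$ be the number of short arms that contain $e$. To *place a portal* in a path $I$ of $s$ edges means to mark an edge of $I$ that minimizes $\mu$. We call $I$ the *segment* of that edge.

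Clusters are grown from the root downwards. Each starts with its top $c$ and a *counter* $q\in\{1,\dots,\Lambda\}$; the root has counter 1. Let $2^g$ be the largest power of two dividing $q$, so that $0\le g<G$. The *radii* of the cluster are
$$r_m=s\,\Gamma^{g(w+1)+m+1},\qquad m=0,1,\dots,w.$$
They lie between $\Gamma s$ and $\sigma_{t+1}/\Gamma$. Radii that belong to different triples $(t,g,m)$ differ by a factor of at least $\Gamma$.

**Step 1) The spine.** Apply the first of the following cases that holds.

- (i) One of the first $3s$ edges of the spine of $c$ is a $(t+1)$-boundary edge. Mark the first such edge.
- (ii) The spine has fewer than $3s$ edges. Mark nothing.
- (iii) Place a portal in the path formed by edges $s+1,\dots,2s$ of the spine.

Call the marked edge $e_0$ and put $U=T_c\setminus T_{e_0}$. In case (ii), put $U=T_c$. Every edge of $U$ at distance at least $3s$ from $c$ is off the spine. Moreover,
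$$\text{no edge of $U$ at distance at most $\sigma_{t+1}$ from $c$ is a $(t+1)$-boundary edge.} \tag{3}$$
For spine edges this holds by the choice of $e_0$. For the other edges it follows from (H2) and from (2) at level $t+1$.

**Step 2) The legs.** The *legs* are the sets $T_f$, where $f$ is an edge of $U$ in $S(c,r_0,2r_0)$. They are disjoint subsets of $U$. List them according to a fixed preorder of the tree. For $m=1,\dots,w$, define:

- the *zone* $E_m$: the edges of $U$ that lie in $S(c,r_m,b)$ for some $b\in(r_m,2r_m]$;
- the set $\mathcal A_m$: the arms of OPT of length less than $3r_m/\epsilon$ that have both ends in the same leg;
- the weight $\omega_m$ of a leg: the sum of $|a\cap E_m|$ over the arms $a\in\mathcal A_m$ in that leg.

Apply Lemma 3.5 to the legs. For each leg $T_f$ that is set aside, place a portal in the last $s$ edges of the path from $c$ that ends with $f$. Since $\mathrm{pos}(f)>r_0/\Lambda\ge2s$, this segment lies on one heavy path and has positions greater than $s$. Its edges are at distance more than $r_0$ from $c$.

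**Step 3) The cuts.** For each $m=1,\dots,w$, average over the $r_m$ possible values of $b$. This gives $b_m\in(r_m,2r_m]$ such that
$$\text{at most }\epsilon^2\Omega_m/r_m\text{ arms of $\mathcal A_m$ in legs of $J_m$ meet }S(c,r_m,b_m). \tag{4}$$
Mark all edges of $S(c,r_m,b_m)$ that lie in legs of $J_m$. We say that they have *radius* $r_m$.

**Step 4) The cluster.** Let $Z$ be the component of $T_c$ that contains $c$ once the marked edges are deleted. Its exits marked in Steps 1 and 2 are its portals, and its exits marked in Step 3 are its cuts. Marks on edges that are not exits are forgotten. A portal is *fresh* unless it comes from case (i). Below each exit we grow a new cluster. Its counter is $q$ if the exit is $e_0$, and $q+1$ otherwise.

We now check that the construction is well defined and satisfies (a). Every marked edge other than $e_0$ is at distance more than $r_0$ from $c$ and is off the spine. So the counter increases only after a light edge has been passed, and it never exceeds $\Lambda$. Cuts and fresh portals have positions greater than $s$, and the remaining portals are $(t+1)$-boundary edges. This proves (2).

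A downward path of $3r_w$ edges from $c$ either contains $e_0$ or enters a leg. In the latter case it contains an edge marked in Step 2 or Step 3. So $Z$ has height less than $3r_w$, and its diameter is at most $6\sigma_{t+1}/\Gamma\le\epsilon\sigma_{t+1}$. By (3), $Z$ lies inside one cluster of $\mathcal P_{t+1}$. It has at most $1+(w-1)=w$ portals.

Finally, $Z$ is determined by $c$, $t$, $g$, the integers $b_m$, the at most $w$ edges marked in Steps 1 and 2, and the $w$ intervals of preorder numbers spanned by the blocks. To recover it, delete the listed edges, and for each $m$ delete the edges of $S(c,r_m,b_m)$ whose lower endpoints lie in the $m$-th interval. Then take the component of $c$ in $T_c$. Any unmarked edge deleted in this way lies below $e_0$ and has no effect. Let $\mathcal Z$ consist of the sets given by all $N^{O(w)}$ such descriptions, together with $V$ and the singletons. This proves (a).

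The next lemma keeps the costs of reassignment from accumulating.

**Lemma 3.6**

1. *If $t\ge1$ and two $t$-boundary edges lie on one heavy path, then the lower one is the portal $e_0$ of its level-$t$ cluster. The segments of the fresh portals of one level are edge-disjoint.*
2. *The zones are pairwise disjoint, over all levels, clusters and indices $m$.*

**Proof :** For the first part, let $e$ be the upper edge. Let the lower edge $e'$ be an exit of the cluster with top $c'$. Then $c'$ lies on the heavy path between $e$ and $e'$. So $e'$ is on the spine of $c'$ and must be that cluster's $e_0$. If both edges are fresh portals, the segment of $e$ ends fewer than $s$ edges below $e$, while the segment of $e'$ begins at distance $s+1$ from $c'$. Segments on different heavy paths are trivially disjoint.

For the second part, an edge in a zone of radius $r$ has position in $(r/\Lambda,3r]$, by (H2). Since $\Gamma>3\Lambda$, these ranges are disjoint for different radii. So if two zones share an edge $e$, they have the same $(t,g,m)$ and the same radius $r$. They therefore belong to different clusters $Z_1,Z_2$ of one level. Both tops are above $e$; say that $c_1$ is a proper ancestor of $c_2$.

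The path from $c_1$ to $e$ stays in the set $U$ of $Z_1$. It therefore leaves $Z_1$ through an exit other than $e_0$, and the counters satisfy $q_1<q_2$. Both are odd multiples of $2^g$. Hence $q'=q_1+2^g$ lies strictly between them and is divisible by $2^{g+1}$.

Counters grow in steps of one, so some cluster on the path from $c_1$ to $c_2$ has counter $q'$ and is left through an exit other than its $e_0$. The smallest radius of that cluster is at least $\Gamma r$, and the exit is farther than this from its top. So $e$ is at distance more than $\Gamma r>3r$ from $c_1$, a contradiction. ■

#### 3.1.3 Reassigning Clients

We declare certain arms of OPT to be *victims* under two rules. Each victim is deleted and its client is reassigned. If an arm is a victim for several reasons, we use just one of them. All counts below refer to the original arms of OPT, and all reassignments take place simultaneously. Arms of weight zero are omitted.

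**Rule 1 (fresh portals).** Let $e$ be a fresh portal of level $t$, with segment $I$. Its victims are the $\mu(e)$ short arms that contain $e$. Suppose there is at least one.

On one side of $e$, the segment has at least $2^H\sigma$ edges. Number these starting next to $e$. For $p=1,\dots,H$, let $I_p$ consist of the edges with numbers in $(2^{p-1}\sigma,2^p\sigma]$. By the choice of $e$,
$$\mu(I_p):=\sum_{a\text{ short}}|a\cap I_p|\ \ge\ 2^{p-1}\sigma\,\mu(e).$$
For each $p$ and each short arm $a$, join the victim's client to the facility of $a$ by a new arm with
$$\text{weight }\ \frac{|a\cap I_p|}{H\,\mu(I_p)}\qquad\text{and nominal length }\ 2^{p+1}\sigma.$$
The weights sum to 1. The new path lies in the union of the victim, $I$ and $a$, and its length is at most $\sigma+2^p\sigma+\sigma\le2^{p+1}\sigma$. Over all victims of $e$, the nominal load added on account of $a$ is at most
$$\sum_{p}\mu(e)\cdot\frac{|a\cap I_p|}{H\,\mu(I_p)}\cdot2^{p+1}\sigma\ \le\ \frac{4\,|a\cap I|}{H}. \tag{5}$$

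**Rule 2 (cuts).** Fix a cluster of level $t$ with top $c$, and an index $m$. The victims are the arms counted in (4). If there are any, then $\Omega_m>0$. For each $a\in\mathcal A_m$, join the victim's client to the facility of $a$ by a new arm with
$$\text{weight }\ \frac{|a\cap E_m|}{\Omega_m}\qquad\text{and nominal length }\ \frac{12r_m}{\epsilon}.$$
Again the weights sum to 1. Both ends of the new arm lie in $U$, within distance $3r_m+3r_m/\epsilon\le6r_m/\epsilon$ of $c$. So the nominal length is at least the true length. By (4), the nominal load added on account of $a$ is at most
$$\frac{\epsilon^2\Omega_m}{r_m}\cdot\frac{|a\cap E_m|}{\Omega_m}\cdot\frac{12r_m}{\epsilon}=12\epsilon\,|a\cap E_m|. \tag{6}$$

**Proof of Theorem 3.4 :** Part (a) was shown above.

*Part (b).* By Lemma 3.6, an edge lies in at most $t^*$ segments of fresh portals and in at most one zone. By (5), (6) and (1), the total nominal load added on account of an arm $a$ of OPT is at most $(4t^*/H+12\epsilon)|a|\le16\epsilon|a|$. Summing over the arms of a facility gives the load bound.

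A new arm created at level $t$ has nominal length between $\sigma_t$ and $\sigma_{t+1}\le\epsilon B$, so it is small. Its weight is at least $N^{-3}$, since $H\le N$ and $\mu(I_p),\Omega_m\le N^2$. Surviving arms of OPT have weight 1 and length at most $B$.

*Parts (c) and (d).* Both are trivial at level 0. For the other levels there are three kinds of arms to consider.

**Case (1): a surviving arm $a$ of OPT.** If $a$ contains a fresh portal of level $t$, then it is not short, so $\lambda_a\ge\sigma_t$.

Suppose that $a$ contains a cut of radius $r_m$ of a level-$t$ cluster with top $c$. Since $a$ is not a victim, $a\notin\mathcal A_m$. This leaves two possibilities.

- The arm has length at least $3r_m/\epsilon$. Its apex is above the cut, so it has depth at most $\mathrm{depth}(c)+3r_m\le\mathrm{depth}(c)+\epsilon\lambda_a$.
- The arm leaves the leg that contains the cut. Then $\lambda_a\ge r_m-3r_0\ge r_m/2$. Its apex has depth at most $\mathrm{depth}(c)+3r_0$, and $3r_0\le3r_m/\Gamma\le\epsilon\lambda_a$.

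In both situations (d) holds and $\lambda_a\ge\sigma_t$. Part (c) follows, because a boundary edge is a cut or a fresh portal at the highest level at which it is a boundary edge.

Next consider a new arm created at level $t$. Its nominal length is at least $\sigma_t$. This gives (c) at all levels up to $t$. With the diameter bound in (a), it also gives (d) at all levels below $t$. It remains to show that the arm contains no $(t+1)$-boundary edge, and that it satisfies (d) at level $t$.

**Case (2): an arm created by Rule 1.** Let $Q$ be the heavy path containing $I$, and let $c$ be the top of the cluster. All edges of $I$ have position greater than $s$ and distance greater than $s$ from $c$. So a short arm that meets $I$ stays below $c$, and it can leave $Q$ only by descending along a light edge. Its edges off $Q$ have positions less than $\sigma$, and by (2) they are not $t$-boundary edges.

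All other edges of the new arm lie on $Q$, within $\sigma$ edges of $I$. None is a $(t+1)$-boundary edge. For a portal from Step 1, this is because they are among the first $3s$ spine edges and case (i) did not apply. For a portal from Step 2, it follows from (3).

None is a level-$t$ cut either. Those above the portal are inside the cluster, and those below it are excluded by Lemma 3.6(1).

**Case (3): an arm created by Rule 2 with radius $r=r_m$.** All its edges are edges of $U$ at distance at most $6r/\epsilon\le\sigma_{t+1}$ from $c$. By (3), none is a $(t+1)$-boundary edge.

Suppose that it contains a cut $e'$, of radius $r'$, of a level-$t$ cluster with top $c'$. The spine edges of $c$ in $U$ are inside the cluster of $c$, so $e'$ is off that spine. By (H2),
$$r'/\Lambda<\mathrm{pos}(e')\le6r/\epsilon.$$
Thus $r'<\Gamma r$, which forces $r'\le r$. The apex is above $e'$, so its depth is at most $\mathrm{depth}(c')+3r$. Since $\epsilon\lambda_a=12r$, part (d) holds. ■

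### 3.2 Finding a Well-Structured Solution

Fix the hierarchy and the fractional solution of Theorem 3.4. We refine the hierarchy into a shallow binary decomposition, and then show that the arms leaving each piece have few possible descriptions.

#### 3.2.1 Pieces

Let $Z\in\mathcal P_t$ with $t\ge1$. Let $K\in\mathcal P_{t-1}$ lie in $Z$, and let $e_1,\dots,e_p$ be its exits in preorder. For $0\le\ell\le p$, the set
$$(K\cup T_{e_1}\cup\dots\cup T_{e_\ell})\cap Z \tag{7}$$
is a *branch* of $Z$, *based at* $K$. A nonempty set $T_{e_\ell}\cap Z$ is itself a branch. So the distinct branches form a binary tree under inclusion. Its root is $Z$, and its leaves are the level-$(t-1)$ clusters in $Z$.

We balance this binary tree in the standard way. Consider a set $Y\setminus Y'$, where $Y$ is a branch and $Y'$ is a sub-branch or is empty. Suppose that it consists of $\nu\ge2$ leaves. Descend from $Y$, always to the child containing more of these leaves, until reaching a branch $Y''$ that contains between $\nu/3$ and $2\nu/3$ of them.

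- If $Y'\subseteq Y''$, split the set into $Y\setminus Y''$ and $Y''\setminus Y'$.
- Otherwise $Y'$ and $Y''$ are disjoint. Let $Y^*$ be the smallest branch containing both, with children $Y_1\supseteq Y'$ and $Y_2\supseteq Y''$. First split off $Y''$, then split off $Y\setminus Y^*$, and then split the rest into $Y_1\setminus Y'$ and $Y_2\setminus Y''$. Skip any split with an empty side.

After at most three splits, every part has the original form and at most $2\nu/3$ leaves.

Do this recursively in every cluster of every positive level. We obtain a binary decomposition of $V$ into singletons, of height less than $M:=7\Lambda^2$. Its sets are called *pieces*. Every non-singleton piece is a branch with at most two branches removed. Letting $K$ and $Z$ in (7) range over $\mathcal Z$, we can compute a family $\mathcal X$ of $N^{O(w)}$ sets that contains all pieces.

For a non-singleton piece $X$, let $Z(X)$ be the cluster in whose decomposition $X$ is split, and let $t(X)$ be its level. Consider $Z(X)$ and the at most three clusters at which the branches defining $X$ are based. The *anchors* $\Pi(X)$ are the tops of these clusters and the upper endpoints of their portals. Thus $|\Pi(X)|\le4(w+1)$. For a singleton $X$, put $t(X)=0$ and $Z(X)=\Pi(X)=X$.

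#### 3.2.2 Hubs and Balls

For node sets $O$ and $O'$, let $d^+(O,O')$ be the largest distance between a node of $O$ and a node of $O'$.

For an arm $a$, let $\eta_a\ge1$ be the power of two with $\eta_a\le\epsilon\lambda_a<2\eta_a$. The *hub* $h_a$ is the lowest ancestor of the apex that is at least $\epsilon\lambda_a$ above it and has depth divisible by $\eta_a$. If there is no such node, the hub is the root. In either case it is within distance $2\epsilon\lambda_a$ of the apex.

For an end $v$ of $a$, let $O_a(v)$ be the ball around $h_a$ whose radius is $d(v,h_a)+\epsilon\lambda_a$, rounded up to a multiple of $\eta_a$. This ball contains every set of diameter at most $\epsilon\lambda_a$ that contains $v$. Adding the two radii gives
$$d^+\big(O_a(i),O_a(j)\big)\le(1+8\epsilon)\lambda_a\qquad\text{for }a=(i,j,\lambda_a). \tag{8}$$

For a node set $\Pi$ and a power of two $\eta\ge1$, let $\mathcal O(\Pi,\eta)$ be the family of balls such that:

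- the center has depth divisible by $\eta$, and is an ancestor of a node of $\Pi$ within distance $4\eta/\epsilon$ of that node;
- the radius is a multiple of $\eta$ and is at most $4\eta/\epsilon$.

There are $O(|\Pi|/\epsilon)$ centers and $O(1/\epsilon)$ radii.

**Lemma 3.7** *If an arm $a$ has exactly one end in a piece $X$, then both of its balls belong to $\mathcal O(\Pi(X),\eta_a)$. If $X$ is not a singleton, then also $\lambda_a\ge\sigma_{t(X)-1}$.*

**Proof :** The radii of the two balls are at most $2\lambda_a<4\eta_a/\epsilon$. So is the distance from $h_a$ to any node of $a$. It therefore suffices to find an anchor on the path from $h_a$ down to some node of $a$. For a singleton, the end of $a$ in $X$ is such an anchor.

Otherwise, $X$ is a union of clusters of level $t(X)-1$, and the length bound follows from Theorem 3.4(c). The arm has exactly one end in one of the branches defining $X$. By (7), it contains an edge with exactly one endpoint in a cluster $K'$, where $K'$ is either $Z(X)$ or the base of that branch.

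If this edge is the one above the top of $K'$, or is a portal of $K'$, then one of its endpoints is an anchor. If it is a cut of $K'$, then Theorem 3.4(d) shows that $h_a$ is no deeper than the top of $K'$. Both nodes are ancestors of the cut, so the top lies on the path from $h_a$ down to the cut. ■

### 3.3 The Table

A *frame* is a triple $(Z,t,\Pi)$, where $Z\in\mathcal Z$, $0\le t\le t^*+1$, and $\Pi$ is a set of at most $4(w+1)$ nodes.

- Its *regions* are $Z$ and the balls of $\mathcal O(\Pi,\eta)$ for $\epsilon R^{t-1}/2<\eta<\epsilon R^{t+1}$.
- Its *types* are the ordered pairs of concentric balls from one family $\mathcal O(\Pi,\eta)$ with $\epsilon^2B/2<\eta\le\epsilon B$.

Regions and types are identified with the underlying node sets and pairs of node sets. Regions will account for small arms, and types for large arms.

Let $\theta=1+\epsilon/(4M)$, so that $\theta^{2M}\le1+\epsilon$. The *grid* consists of $0$ and the integer powers of $\theta$ in $[N^{-3},N^3]$. A *state* consists of three vectors that vanish outside the regions and types of some one frame.

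- **Deficiency:** a grid value $\mathbf D(O)$ for each region, bounding the unserved demand in $O$.
- **Surplus:** a grid value $\mathbf S(O)$ for each region, giving load capacity that is available in $O$.
- **Balance:** an integer $\mathbf z(O,O')\in[-n,n]$ for each type.

The table has an entry $A[X,\mathbf D,\mathbf S,\mathbf z]$ for each $X\in\mathcal X$ and each state. It stores an opening cost or $\infty$.

**Lemma 3.8** *The table has $N^{O(1/\epsilon^7)}$ entries.*

**Proof :** There are $N^{O(w)}$ sets $X$ and $N^{O(w)}$ frames. A frame has $O(\epsilon^{-5}\log(1/\epsilon))$ types, which gives $N^{O(1/\epsilon^6)}$ balance vectors.

Put $y=\Lambda/\epsilon$. Then $\log R=O(\sqrt y+\epsilon^{-2}\log^2y)=O(\epsilon^{-2}\sqrt y)$. A frame has $O(\epsilon^{-4}\log R)$ regions, and the grid has $O(\Lambda^3/\epsilon)$ values. So $\mathbf D$ and $\mathbf S$ take $O(\epsilon^{-6}\sqrt y\log y)=O(\epsilon^{-7}\log N)$ bits. ■

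### 3.4 The Recurrence

Let $B^*=(1+\epsilon)(1+8\epsilon)(1+16\epsilon)B$. Each entry is the minimum of the values allowed below, and is $\infty$ if none applies.

**Base case.** Let $X=\{v\}$.

- If $v$ is not a client, the zero state has value 0.
- If $v$ is a client, a state with $\mathbf S=\mathbf 0$ has value 0 in two situations. In the first, $\mathbf z=\mathbf 0$ and $\mathbf D(\{v\})\ge1$. In the second, $\mathbf z$ is $-1$ on one type $(O,O')$ with $v\in O'$, and is zero elsewhere.
- If $v$ is a facility, its opening cost is an allowed value provided that $\mathbf D=\mathbf 0$, that $\mathbf S$ is supported on the region $\{v\}$, that $\mathbf z$ is nonnegative and supported on types $(O,O')$ with $v\in O$, and that
$$\mathbf S(\{v\})+\sum_{(O,O')}\mathbf z(O,O')\,d^+(O,O')\le B^*.$$

**Recursive step.** For every partition of $X$ into nonempty sets $X_1,X_2\in\mathcal X$, we allow the value
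$$A[X_1,\mathbf D_1,\mathbf S_1,\mathbf z_1]+A[X_2,\mathbf D_2,\mathbf S_2,\mathbf z_2],$$
provided that $\mathbf z=\mathbf z_1+\mathbf z_2$ and the following linear system is feasible. Its indices range over the regions in the supports of the three states. Its nonnegative variables are:

- $\varphi(O,O')$ and $\psi(O,O')$ for $O\subseteq O'$: the deficiency and the surplus passed from $O$ to $O'$;
- $\chi(O,O')$ for $d^+(O,O')\le2\epsilon B$: the demand in $O'$ that is served from $O$.

For every region $O$ we require
$$\sum_{O'}\varphi(O,O')+\sum_{O'}\chi(O',O)\ \ge\ \mathbf D_1(O)+\mathbf D_2(O), \tag{9}$$
$$\sum_{O'}\psi(O,O')+\sum_{O'}d^+(O,O')\,\chi(O,O')\ \le\ \mathbf S_1(O)+\mathbf S_2(O), \tag{10}$$
$$\sum_{O'}\varphi(O',O)\le\mathbf D(O),\qquad\sum_{O'}\psi(O',O)\ge\mathbf S(O). \tag{11}$$

The table is filled in order of increasing $|X|$. To extract a solution we use the following result.

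**Theorem 3.9 (Shmoys and Tardos [14])** *Given a fractional assignment of jobs to unrelated machines, one can find in polynomial time an integral assignment in which each machine's load exceeds its fractional load by at most the largest processing time of a job–machine pair in the support of the fractional assignment.*

**Lemma 3.10** *If $A[V,\mathbf 0,\mathbf 0,\mathbf 0]$ is finite, we can find a solution with that opening cost and with maximum load at most $B^*+2\epsilon B$.*

**Proof :** We show by induction that every finite entry has a *realization*. This is a set of open facilities in $X$, of the stored cost, together with the following.

1. Each open facility $i$ has some *slots*, each of a type $(O,O')$ with $i\in O$. Some clients $j\in X$ have one *request*, of a type $(O,O')$ with $j\in O'$. For each type, $\mathbf z$ is the number of slots minus the number of requests.
2. Every other client in $X$ is divided into fractions. Each fraction is either assigned to an open facility within distance $2\epsilon B$, or *waits* in a region containing the client. At most $\mathbf D(O)$ waits in $O$.
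3. Open facilities *reserve* capacity in regions that contain them. At least $\mathbf S(O)$ is reserved in $O$.
4. For each open facility, the $d^+$-values of its slots, its assigned load and its reserves sum to at most $B^*$.

The base cases are immediate. For the recursive step, take the union of the two realizations. By (9), the fractions waiting in $O$ can be divided among the terms $\varphi(O,O')$ and $\chi(O',O)$ without exceeding any term. By (10), the capacity reserved in $O$ can be divided so as to supply every term $\psi(O,O')$ and $d^+(O,O')\chi(O,O')$.

Fractions and reserves allotted to $\varphi$ and $\psi$ move to a superset, which still contains their owners. Fractions allotted to $\chi(O,O')$ are assigned to the facilities that supply this term, in proportion to their supplies. All distances involved are at most $d^+(O,O')$, so each facility's load grows by at most the reserve it gives up. By (11), the result is a realization.

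In a realization of the zero state of $V$, nothing waits, and slots can be paired with requests of the same type. The table gives us the open facilities, the slots and the requests. A suitable fractional assignment of the other clients exists, so we can find one by linear programming. It uses only distances of at most $2\epsilon B$. Round it by Theorem 3.9. ■

**Lemma 3.11** *$A[V,\mathbf 0,\mathbf 0,\mathbf 0]$ is at most the opening cost of OPT.*

**Proof :** We exhibit a state for each piece $X$, in the frame $(Z(X),t(X),\Pi(X))$.

*Large arms.* Give a large arm $a=(i,j,\lambda_a)$ the type $(O_a(i),O_a(j))$. For each type, let $\mathbf z_X$ be the number of large arms with their facility in $X$, minus the number with their client in $X$. These vectors are additive. Arms with both ends in $X$ cancel, so by Lemma 3.7 the vector $\mathbf z_X$ is supported on types of the frame.

*Small arms.* For a small arm $a$ with exactly one end $v$ in $X$, define
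$$\mathrm{reg}(a,X)=\begin{cases}Z(X)&\text{if $X$ is a singleton or }\lambda_a\ge\sigma_{t(X)+1},\\ O_a(v)&\text{otherwise.}\end{cases}$$
By Lemma 3.7, this is a region of the frame. It has two further properties.

First, $\mathrm{reg}(a,X)\subseteq O_a(v)$. Indeed, if $\lambda_a\ge\sigma_{t(X)+1}$, then $t(X)\le t^*$ by (1), and so $Z(X)$ has diameter at most $\epsilon\lambda_a$.

Second, $\mathrm{reg}(a,X')\subseteq\mathrm{reg}(a,X)$ whenever $X'\subset X$ is a piece containing $v$. If the right side is $O_a(v)$, this is the first property. Otherwise, since $t(X')\le t(X)$, the two sides are $Z(X')\subseteq Z(X)$.

Let $\mathbf D^*_X(O)$ be the sum of $x_a$ over the small arms that have only their client in $X$ and have region $O$. Let $\mathbf S^*_X(O)$ be the sum of $(1+8\epsilon)\lambda_ax_a$ over the small arms that have only their facility in $X$ and have region $O$.

Suppose that $X$ is split into $X_1$ and $X_2$. The starred vectors satisfy (9)–(11), with values $\varphi^*,\psi^*,\chi^*$ defined as follows.

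- A small arm with exactly one end in $X$ passes its contribution from its region in the child to its region in $X$. The second property permits this.
- A small arm between $X_1$ and $X_2$ adds $x_a$ to $\chi^*(O,O')$, where $O$ and $O'$ are its regions on the facility side and on the client side. By the first property and (8), $d^+(O,O')\le(1+8\epsilon)\lambda_a\le2\epsilon B$.

*Rounding.* Let $X$ have height $\ell<M$ in the decomposition, where singletons have height 0. Obtain $\mathbf D_X$ by rounding $\theta^{\ell}\mathbf D^*_X$ up to the grid. Obtain $\mathbf S_X$ by rounding $\theta^{2M-\ell}\mathbf S^*_X$ down to the grid. By Theorem 3.4(b), nonzero starred values lie in $[N^{-3},2N^2]$, so each rounding changes a value by a factor of at most $\theta$. A child $X'$ of $X$ has height at most $\ell-1$, and hence
$$\mathbf D_{X'}\le\theta^{\ell}\,\mathbf D^*_{X'},\qquad \mathbf S_{X'}\ge\theta^{2M-\ell}\,\mathbf S^*_{X'}.$$
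Since $\theta^\ell\le\theta^{2M-\ell}$, the values $\varphi=\theta^\ell\varphi^*$, $\chi=\theta^\ell\chi^*$ and $\psi=\theta^{2M-\ell}\psi^*$ satisfy (9)–(11) for the rounded states.

*Singletons.* A client has either one large arm or small arms of total weight 1, so its state has value 0. For a facility open in OPT, the left side of the base-case inequality is at most $\theta^{2M}(1+8\epsilon)$ times its nominal load, by (8). This is at most $B^*$. All other singletons have the zero state.

The piece $V$ also has the zero state, so the lemma follows by induction over the decomposition. ■

**Proof of Theorem 3.2 :** Fill in the table, fail if $A[V,\mathbf 0,\mathbf 0,\mathbf 0]=\infty$, and otherwise apply Lemma 3.10. Lemma 3.11 gives the claims about success and opening cost. By Lemma 3.3, the maximum load in the original instance is at most
$$(1+\epsilon)\big[(1+\epsilon)(1+8\epsilon)(1+16\epsilon)+2\epsilon\big]\le e^{28\epsilon}\le1+40\epsilon$$
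times the original value of $B$. The running time is polynomial in the table size and the input length. Lemma 3.8 and $N=O(n^3/\epsilon^2)$ give the stated bound. ■

## 4 Hardness of efficient approximation schemes

We now show that the exponent in Theorem 3.1 must depend on $\varepsilon$, unless FPT = W[1]. The gadgets adapt those in the classical proofs for 3-Dimensional Matching and 4-Partition [10]. Notation in this section is independent of Section 3.

**Theorem 4.1** *Unless FPT = W[1], MLkFL on tree metrics has no $(1+\varepsilon)$-approximation algorithm whose running time is a computable function of $\varepsilon$ times a fixed polynomial in the input length. This holds even for caterpillars with $k=|\mathcal F|$.*

**Proof :** Deciding whether items of positive integer sizes fit into $\kappa$ bins of capacity $Q$ is W[1]-hard with parameter $\kappa$, even when all numbers are written in unary [12]. By adding items of size 1, we may assume that the total size is $\kappa Q$.

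*A system of equations.* Divide the items into unit *steps* $\tau=1,\dots,\kappa Q$, with the steps of each item consecutive. For each step $\tau$ and bin $b$, take variables $y_{\tau,b},z_{\tau,b}\in\{0,\dots,Q\}$. A packing exists exactly when the following system is solvable:
$$\textstyle\sum_b y_{\tau,b}=1,\qquad y_{\tau+1,b}=y_{\tau,b}\ \text{ if steps $\tau$ and $\tau+1$ belong to one item},$$
$$z_{1,b}=y_{1,b},\qquad z_{\tau+1,b}=z_{\tau,b}+y_{\tau+1,b},\qquad z_{\kappa Q,b}=Q.$$
Each variable occurs between one and four times. Using the literals $x$ and $Q-x$, each equation can be written as a sum of $\delta$ literals that equals an integer $\beta\in[0,\delta Q]$.

Replace a variable $x$ that has $p$ occurrences by *copies* $u_1,\dots,u_{2p}\in\{0,\dots,Q\}$. Add the $2p$ *ring* equations $u_i+u_{i+1}=Q$, with indices taken cyclically. Odd copies then represent $x$, and even copies represent $Q-x$.

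Replace each original equation by two *main* equations. For the $i$-th occurrence of $x$, the first uses whichever of $u_{2i-1},u_{2i}$ represents the literal, and the second uses the other one. Their right sides are $\beta$ and $\delta Q-\beta$.

The new system is equivalent to the old one. Every copy lies in two ring equations and one main equation. If there are $\nu$ copies, then the right sides of the ring equations sum to $\nu Q$, and those of the main equations sum to $\nu Q/2$.

The *index* of an equation is the smallest step of a copy in it. An equation of index $\tau$ involves only steps $\tau$ and $\tau+1$, and each index has $O(\kappa)$ equations. Color the equations with colors $1,\dots,C$, where $C=O(\kappa)$, so that distinct equations whose indices differ by at most one get different colors.

An equation of color $c$ has *value* $9\cdot4^c$. Its *bonus* is $+1$ if it is a ring equation and $-2$ if it is a main equation. Let $\mathrm{val}(u)$ be the sum of the values of the three equations that contain the copy $u$. Put $K=27\cdot4^C$ and $B=7K+3$.

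*The instance.* Take a path with unit edges and nodes $1,\dots,2\kappa Q+1$, and attach the following leaves.

- For a copy $u$ of step $\tau$, attach $Q$ facilities to node $2\tau$ by edges of length $(K-\mathrm{val}(u))/3$.
- For an equation of index $\tau$ with $\delta$ copies and right side $\beta$, attach $\delta Q$ clients to node $2\tau+1$. All carry the equation's value. Exactly $\beta$ of them are *active* and carry its bonus; the others have bonus 0. The length of a client's edge is $2K$ plus its value plus its bonus.

There are $\nu Q$ facilities and $3\nu Q$ clients, and we set $k=\nu Q$. A facility of copy $u$ that serves three clients has load
$$7K+\Big(\sum\text{values}-\mathrm{val}(u)\Big)+\sum\text{bonuses}+\sum\text{distances along the path}. \tag{12}$$

Suppose that the system has a solution. Let each facility of a copy take one client from each of the copy's three equations. If the copy has value $x$ in the solution, then $x$ of its facilities take three active clients, and the rest take three inactive ones. This uses every client once, and every load equals $B$.

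Conversely, suppose that all loads are at most $B$. Four clients cost at least $8K>B$, so every facility serves exactly three. Summed over all facilities, the second and third terms of (12) are zero. Each distance along the path is at least 1. Hence every such distance equals 1, and every load equals $B$.

At each facility, the second and third terms of (12) therefore add up to zero. The second is divisible by 9 and the third lies in $[-6,3]$, so both vanish. By uniqueness of base-4 expansions, the three clients have the colors of the three equations of the facility's copy. If the copy has step $\tau$, then all equations involved have index $\tau-1$ or $\tau$. So the clients come from exactly those three equations. A subcollection of $1,1,-2$ sums to zero only if it is empty or complete, so the three clients are all active or all inactive. Setting each copy to the number of its facilities with active clients solves the system.

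All lengths are integers, and $B=2^{O(\kappa)}$. A $(1+1/(2B))$-approximation thus decides the packing instance. An algorithm as in the statement would do so in fixed-parameter time. ■

## 5 Conclusion

We have shown that MLkFL with unit demands has a deterministic PTAS on trees, and no efficient PTAS there unless FPT = W[1]. We did not try to optimize the exponent.

Our structure theorem uses the fact that a single edge separates a leg from the rest of the tree, and it would be interesting to find an analogue for graphs of bounded treewidth. Demands written in binary create more than logarithmically many scales, and our analysis does not cover them. Finally, our reduction needs the pendant edges of a caterpillar, so it leaves open whether line metrics admit an efficient PTAS.
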